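# Multiscale Variance Reduced Method for Sparse Machine Learning Problems: Beating Katyusha with Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient steps were introduced into variance reduced methods in the hope that they would capture curvature, but the resulting complexity is that of Katyusha. We show that curvature can be turned into a polynomial speedup, with a non-smooth regularizer, in any norm, and without a preconditioner. Our multiscale accelerated variance reduced (MAVR) method needs $\tilde O\big(n+\sqrt\kappa+\sup_\lambda \min\{n,\ell(\lambda)\}\sqrt{\lambda/\mu}\big)$ component gradients, where $\ell(\lambda)$ is an effective dimension at curvature level $\lambda$. For every profile $\ell$, we prove a lower bound for all randomized algorithms that matches this up to logarithmic factors. For linear models the bound becomes a statement about metric entropy. In particular, the Lasso with $\|x_*\|_1\le r$ is solved with $\tilde O\big(n+r\sup_\delta\delta\mathcal H(\delta)/\sqrt\epsilon\big)$ vector operations, where $\mathcal H$ is the entropy of the symmetric convex hull of the features. Up to logarithms, this is never worse than the bound of Katyusha and is better by as much as $\sqrt n$. Similar results hold for Elastic-Net and $\ell_1$-regularized logistic regression.

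## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{P(x)=F(x)+R(x)=\frac1n\sum_{i=1}^n f_i(x)+R(x)\Big\},\tag{1}$$

where $F$ is smooth and convex, and $R$ is convex but possibly non-smooth. We write $x_*$ for a minimizer and $P_*$ for the optimal value. The symbol $\|\cdot\|$ denotes an arbitrary norm, with dual $\|\cdot\|_*$. The Bregman divergence of $F$ is $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and the accuracy.

The main examples come from a data matrix $A\in\mathbb R^{n\times d}$ with rows $a_i^T$ and responses $b_i$. The loss $f_i(x)=\frac12(a_i^Tx-b_i)^2$ with $R(x)=\lambda_1\|x\|_1+\frac{\lambda_2}2\|x\|_2^2$ gives Elastic-Net, or the Lasso if $\lambda_2=0$. The loss $f_i(x)=\log(1+\exp(-b_ia_i^Tx))$ with $b_i=\pm1$ gives logistic regression.

### 1.1 Recent Research Progress

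SVRG (Johnson & Zhang (2013)) and Prox-SVRG (Xiao & Zhang (2014)) converge linearly on strongly convex (SC) problems. Katyusha (Allen-Zhu (2018)) and MiG (Zhou, Shang & Cheng (2018)) reduce their complexity to $\tilde O(n+\sqrt{nL_{\max}/\mu})$ for $L_{\max}$-smooth components. This is optimal in terms of these parameters (Woodworth & Srebro (2016)), so any further gain must come from finer information.

The paper on AVR-SExtraGD, which is our starting point, proposed curvature as that information. Following Nguyen et al. (2018), it adds an extragradient step to MiG and reports faster convergence on sparse learning problems. Its stated complexities, however, are those of Katyusha, and they contain no measure of curvature beyond the condition number.

Provable gains from curvature are known mainly for quadratic objectives. Gonen et al. (2016) use a low-rank preconditioner, and Agarwal et al. (2020) use leverage scores. Dereziński & Sidford (2025) use recursive preconditioning to obtain running times governed by the $p$-mean of the singular values, for any $p>1/2$. For streaming least squares, Jain et al. (2018) exploit a statistical condition number, and Yarotsky (2025) exploits power-law spectra through long momentum memory. These results do not cover a non-smooth regularizer, which makes the iteration nonlinear and couples the eigendirections.

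For Elastic-Net, Mai & Johansson (2019) build a rank-$k$ Hessian approximation, which takes work comparable to $k$ passes over the data. For constrained least squares, Pilanci & Wainwright (2016) bound the size of a Hessian sketch by a Gaussian width, and leave the sketched problems to another solver.

### 1.2 Our Main Contributions

Let $\mathcal H(\delta)$ be the logarithm of the least number of Euclidean balls of radius $\delta$ that cover the set of normalized predictions $\{Ax/\sqrt n:\|x\|\le1\}$. Define

$$\mathcal J=\sup_{\delta>0}\ \delta\,\mathcal H(\delta),\tag{2}$$

and write $\mathcal J_1,\mathcal J_2$ when the norm is $\ell_1$ or $\ell_2$. Such entropies are known to control the statistical error of the Lasso (van de Geer & Lederer (2013)). We show that they also control the cost of computing it.

- We propose MAVR, which uses only component gradients and the regularizer. Its complexity is determined by a curvature profile (Theorem 1). The result covers any norm, any strongly convex regularizer and non-quadratic components.
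- For least squares and logistic regression, we bound the cost by $\mathcal J$, with no assumption on the data (Theorems 2 and 3, and Table 1). The $\ell_1$ bounds can be polynomially smaller than both the bound of Katyusha and our own spectral bound.
- We prove that Theorem 1 is optimal up to logarithmic factors, for every profile and against every randomized algorithm (Theorem 4).

Table 1: Number of vector operations and regularizer calls, up to logarithms. Here $\|x_*\|_1\le r$ and $\rho=\max\{1,2r\max_{ij}|A_{ij}|\}$.

| Problem | Katyusha | This paper |
|---|---|---|
| Elastic-Net | $n+\lVert A\rVert_F/\sqrt{\lambda_2}$ | $n+\mathcal J_2/\sqrt{\lambda_2}$ |
| Lasso | $n+(\sum_i\lVert a_i\rVert_\infty^2)^{1/2}\,r/\sqrt\epsilon$ | $n+\mathcal J_1r/\sqrt\epsilon$ |
| $\ell_1$-logistic | $n+(\sum_i\lVert a_i\rVert_\infty^2)^{1/2}\,r/\sqrt\epsilon$ | $\rho n+\mathcal J_1r/\sqrt\epsilon$ |

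## 2 Related Work

### 2.1 Basic Assumptions

**Assumption 1** (Smoothness). *Each $f_i$ is differentiable, $F$ is convex, and $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$.*

**Assumption 2** (Strong Convexity). *$R$ is proper, lower semi-continuous and $\mu$-strongly convex with respect to $\|\cdot\|$, and we can evaluate*

$$Z(s)=\arg\min_u\{\langle s,u\rangle+R(u)\}.$$

In the Euclidean case, $Z$ is a proximal step for $R-\frac\mu2\|\cdot\|_2^2$. We put $\kappa=L/\mu$, and increase $L$ if necessary so that $\kappa\ge1$. For independent uniform indices $i_1,\dots,i_m$, let

$$\Delta_m(x,y)=\frac1m\sum_{t=1}^m\big(\nabla f_{i_t}(y)-\nabla f_{i_t}(x)\big).$$

**Assumption 3** (Curvature Profile). *There are a seminorm $|\cdot|$ and a function $\ell$ with the following properties. Put $\|u\|_\lambda^2=|u|^2+\lambda\|u\|^2$, and let $\|\cdot\|_{\lambda,*}$ be the dual norm. For all $x,y\in\operatorname{dom}R$, $\lambda>0$ and $m\ge1$,*

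$$D(x,y)\ge\tfrac12|x-y|^2,\qquad \mathbb E\big\|\Delta_m(x,y)-\mathbb E\Delta_m(x,y)\big\|_{\lambda,*}^2\le\frac{2\ell(\lambda)}m D(x,y).\tag{3}$$

Thus noise is discounted in the directions where $F$ is curved. The quantity that determines the complexity is

$$N_*=\sup_{\mu\le\lambda\le L}\ \min\{n,\ell(\lambda)\}\sqrt{\lambda/\mu}.\tag{4}$$

We call the norm *$\alpha$-convex* if $\frac12\|\cdot\|^2$ is $\alpha$-strongly convex with respect to it. The $\ell_p$-norm is $(p-1)$-convex for $1<p\le2$ (Ball et al. (1994)).

For an $\alpha$-convex norm, Assumption 3 follows from the usual hypotheses. If every $f_i$ is convex and $L_{\max}$-smooth, Lemma 4 gives (3) with $|\cdot|=0$ and $\ell(\lambda)=4L_{\max}/(\alpha\lambda)$. Then $N_*\le2\sqrt{nL_{\max}/(\alpha\mu)}$, which recovers the term of Katyusha. A nonzero seminorm can make $N_*$ much smaller.

### 2.2 Nested Variance Reduction

SVRG estimates $\nabla F(y)$ by $\nabla F(x)+\Delta_m(x,y)$, where $x$ is a snapshot. For non-convex problems, Zhou, Xu & Gu (2018) chain several such corrections, with snapshots that are refreshed at different frequencies. We use a dyadic version of their estimator, and we measure the error of each level in a different norm.

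### 2.3 Momentum Acceleration and Averaging

Our innermost update is an accelerated dual averaging step (Tseng (2008)). Katyusha and MiG control the variance by pulling the iterate towards the snapshot, and Lookahead (Zhang et al. (2019)) periodically averages the iterate with an earlier one. We apply such a pull to both the primal and the dual variable, at every time scale.

## 3 Our MAVR Method

Given a number $N>0$, set

$$K=\lceil\log_2\sqrt\kappa\,\rceil,\qquad\theta=\frac{2^{-K}}{16},\qquad c=\frac1{10(K+1)},\qquad m_k=\Big\lceil\frac{10N\,2^{k-K}}{c^2}\Big\rceil.\tag{5}$$

Whenever $m_k\ge n$, the algorithm replaces $\Delta_{m_k}(x,y)$ by the exact difference $\nabla F(y)-\nabla F(x)$. Every other estimate uses fresh samples.

---

**Algorithm 1** MAVR

**Input:** $x_0\in\operatorname{dom}R$, the number of epochs $S$, and the parameters (5).

**Initialize:** $(x,s)=(x_0,\nabla F(x_0))$.

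**Repeat** $S$ times: $(x,s)\leftarrow\mathrm{Run}(K,x,s,\nabla F(x))$.

**Output:** $x$.

**Procedure** $\mathrm{Run}(k,x,s,g)$:

1. **if** $k=0$ **then**
2. $\quad y=(1-\theta)x+\theta Z(s)$;
3. $\quad s'=(1-\theta)s+\theta\big(g+\Delta_{m_0}(x,y)\big)$;
4. $\quad x'=(1-\theta)x+\theta Z(s')$;
5. **else**
6. $\quad(x_1,s_1)=\mathrm{Run}(k-1,x,s,g)$;
7. $\quad(x',s')=\mathrm{Run}\big(k-1,x_1,s_1,\ g+\Delta_{m_{k-1}}(x,x_1)\big)$;
8. **end if**
9. **return** $(1-c)(x',s')+c(x,s)$.

---

The argument $g$ is an estimate of $\nabla F(x)$. Steps 2 to 4 make one accelerated update. Steps 6 and 7 make two shorter runs and correct the estimate between them. Step 9 gives back a fraction $c$ of the progress. We add three remarks.

- An error made in Step 7 stays fixed during the whole second run. The longer that run is, the further the error can move the iterate in flat directions, while curvature limits its effect in the others. Long runs therefore need large batches, but they are also rare.
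- By convexity, Step 9 lowers the potential by at least $c$ times the divergence between the input and the output of the run. The variance of the next correction is proportional to this same divergence.
- Each level loses only a factor $1-c$, so all levels together lose a constant factor. Solving a subproblem at each level would instead multiply the cost by at least a constant per level.

The seminorm in Assumption 3 appears only in the analysis.

## 4 Convergence Analysis

This section states the results. The key lemmas and all proofs are in the Appendix.

### 4.1 For SC Problems

**Theorem 1** (Strongly Convex). *Suppose that Assumptions 1, 2 and 3 hold and that $N\ge N_*$. Then the output of Algorithm 1 satisfies*

$$\mathbb E[P(x)-P_*]\le(19/20)^S(1+\kappa)\big(P(x_0)-P_*\big).$$

*Each epoch uses $O(n+\sqrt\kappa+N\log^3(2\kappa))$ component gradients and $O(\sqrt\kappa)$ calls to $Z$. The algorithm stores $O(\log(2\kappa))$ vectors.*

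For linear models we count cost in *units*. One unit is $O(d)$ arithmetic operations or one call to $Z$, so a component gradient on dense data costs one unit. The next result applies Algorithm 1 after a random mixing of the rows, whose cost is included.

**Theorem 2** (Least Squares). *Let $F(x)=\frac1{2n}\|Ax-b\|_2^2$. Suppose that the norm is $\alpha$-convex and that Assumption 2 holds. There is a randomized algorithm, which is not given $\mathcal J$, that returns a point with $P(x)-P_*\le\epsilon$ at expected cost*

$$\tilde O\Big(\frac1\alpha\Big(n+\frac{\mathcal J}{\sqrt\mu}\Big)\Big).$$

The logistic loss has no useful global lower bound on its curvature. We use its local curvature instead, and this affects only the number of full passes.

**Theorem 3** (Logistic-Type Losses). *Let $f_i(x)=\phi_i(a_i^Tx)$ with $0\le\phi_i''\le1$ and $|\phi_i'''|\le\phi_i''$. Suppose that the norm is $\alpha$-convex and that Assumption 2 holds. Let $\rho\ge1$ satisfy $|a_i^T(u-v)|\le\rho$ for all $i$ and all $u,v\in\operatorname{dom}R$. Then a point with $P(x)-P_*\le\epsilon$ can be found at expected cost*

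$$\tilde O\Big(\frac1\alpha\Big(\rho n+\frac{\mathcal J}{\sqrt\mu}\Big)\Big).$$

### 4.2 For Non-SC Problems

**Corollary 1** (Non-Strongly Convex). *Let the norm be $\ell_1$ or $\ell_2$. Let $R$ be closed and convex, and suppose that $\|x_*-\bar x\|\le r$ for a known point $\bar x$ and radius $r$. Then an $\epsilon$-solution can be found at expected cost $\tilde O(n+\mathcal Jr/\sqrt\epsilon)$ for least squares, and $\tilde O(\rho n+\mathcal Jr/\sqrt\epsilon)$ for losses and $\rho$ as in Theorem 3.*

Here $Z$ refers to $R+\frac\epsilon{2r^2}\|\cdot-\bar x\|_p^2$, with $p=2$ in the $\ell_2$ case and $p=\min\{2,1+1/\log d\}$ in the $\ell_1$ case. For the Lasso with $\bar x=0$, it consists of soft thresholding followed by the gradient of the squared dual norm, and it takes $O(d)$ operations. For $\ell_1$-regularized logistic regression, adding the constraint $\|x\|_1\le r$ gives the value of $\rho$ in Table 1.

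### 4.3 Lower Bound

The smallest profile of any problem is nonincreasing, and its product with $\lambda$ is nondecreasing, because $\|\cdot\|_{\lambda,*}^2$ has both properties. Theorem 1 is tight, up to logarithms, for every function of this kind.

**Theorem 4** (Optimality). *Fix $n$, $0<\mu\le L$ and $0<\epsilon\le10^{-5}$. Let $\ell>0$ be nonincreasing, with $\lambda\ell(\lambda)$ nondecreasing. Consider a randomized algorithm that knows $R$ and makes at most $T$ queries $(i,x)\mapsto(f_i(x),\nabla f_i(x))$. Suppose that it guarantees*

$$\mathbb E[P(x)-P_*]\le\epsilon\,(P(0)-P_*)$$

*in every dimension, for all convex quadratic $f_i$ and $R$ that satisfy Assumptions 1, 2 and 3 in the Euclidean norm. Then*

$$T=\Omega\big(n+(\sqrt\kappa+N_*)\log(1/\epsilon)\big).$$

No linear-span condition is imposed. The bound therefore also applies to extragradient and quasi-Newton methods with unlimited memory.

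## 5 Results of Lasso and Elastic-Net

Let $\sigma_j$ be the singular values of $A/\sqrt n$. Let $w_k$ be the least number such that all columns of $A/\sqrt n$ lie within Euclidean distance $w_k$ of one subspace of dimension at most $k$.

**Proposition 1.** *We have*

$$\mathcal J_2\le3\sum_j\sigma_j,\qquad \mathcal J_1\le\big(\log(5n)+5\log(2d)\big)\max_{k\ge0}\sqrt{k+1}\,w_k.$$

Since $\sum_j\sigma_j\le\|A\|_F$ and $\sqrt{k+1}\,w_k\le\sqrt n\,w_0\le(\sum_i\|a_i\|_\infty^2)^{1/2}$, our bounds for Lasso and Elastic-Net never exceed those of Katyusha by more than logarithmic factors. The following cases show the size of the gain.

- **Spectral decay.** Let $d=n$, $\sigma_j=1/j$ and $\lambda_2=n^{-2}$. Elastic-Net costs $\tilde O(n)$ units, which is nearly linear time in the size of $A$. The bound of Katyusha is $n^{3/2}$. The bound of Gonen et al. (2016), with the best rank and $\lambda_1=0$, is $n^{4/3}$.
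- **Correlated features.** Suppose that, for every $\delta\le1$, the normalized columns have bounded norm and can be covered by $O(\delta^{-V})$ balls of radius $\delta$. This holds for indicator features from a class of fixed VC dimension $V$. Then $w_k=O(k^{-1/V})$, so $\mathcal J_1=\tilde O(1+n^{1/2-1/V})$.
- **A gain that the spectral bound misses.** Let $d=n$ and $A_{ij}=\mathbf 1\{i\ge j\}$. Let $\|x_*\|_1$ and $\|x_*\|_2$ be of order one, and let $\epsilon=n^{-2}$. The bound of Katyusha is $n^{3/2}$. So is our $\ell_2$ bound, up to logarithms, since $\sigma_j$ is of order $\sqrt n/j$. But $w_k=O(k^{-1/2})$, so our $\ell_1$ bound is $\tilde O(n)$. The algorithm is not told the structure of $A$.

A sparse solution lets us combine the $\ell_1$ entropy with linear convergence.

**Corollary 2.** *If the Elastic-Net solution is known to have at most $\nu$ nonzero entries, an $\epsilon$-solution can be found at expected cost $\tilde O(n+\mathcal J_1\sqrt{\nu/\lambda_2})$.*

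## 6 Conclusions and Future Work

Curvature does allow a first-order variance reduced method to beat Katyusha on non-smooth problems. Theorems 1 and 4 determine the gain for each curvature profile, up to logarithms, and for linear models the cost is bounded by metric entropy.

Several limitations remain. Theorem 4 uses components of high rank, so it does not show that $\mathcal J$ is optimal for an explicitly given matrix. For unregularized least squares, the bound of Dereziński & Sidford (2025) is in fact stronger than our $\ell_2$ bound. Mixing the rows makes sparse data dense, so Theorems 2 and 3 do not benefit from zeros in $A$. Finally, our constants and logarithmic factors are not optimized, and we report no experiments.

# Appendix

## A Proofs of MAVR

### A.1 Key Lemmas

Define

$$G(s)=\max_u\{\langle s,x_*-u\rangle+R(x_*)-R(u)\}\ge0,\qquad\Phi(x,s)=P(x)-P_*+G(s).$$

The maximum is attained at $Z(s)$. By strong convexity, every $u\in\operatorname{dom}R$ satisfies

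$$\langle s,x_*-u\rangle+R(x_*)-R(u)\le G(s)-\tfrac\mu2\|u-Z(s)\|^2.\tag{6}$$

We also use the following certificate, which costs one full gradient and one call to $Z$:

$$\operatorname{Gap}(x)=\max_u\{\langle\nabla F(x),x-u\rangle+R(x)-R(u)\}.$$

**Lemma 1.** *For $x\in\operatorname{dom}R$,*

$$P(x)-P_*\le\Phi(x,\nabla F(x))\le\operatorname{Gap}(x)\le(1+\kappa)(P(x)-P_*).$$

*Proof.* The definitions give $\Phi(x,\nabla F(x))=\operatorname{Gap}(x)-D(x_*,x)$. Together with $G\ge0$, this proves the first two inequalities. For $u=Z(\nabla F(x))$ and $t\in[0,1]$,

$$P_*\le P(x+t(u-x))\le P(x)-t\operatorname{Gap}(x)+\tfrac12\big(Lt^2-\mu t(1-t)\big)\|u-x\|^2.$$

The last term vanishes at $t=1/(1+\kappa)$. $\square$

**Lemma 2** (Averaging). *If $(\hat x,\hat s)=(1-c)(x',s')+c(x,s)$, then*

$$\Phi(\hat x,\hat s)+cD(x,\hat x)+\tfrac{c\mu}2\|Z(\hat s)-Z(s)\|^2\le(1-c)\Phi(x',s')+c\,\Phi(x,s).$$

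*Proof.* We have $(1-c)F(x')+cF(x)-F(\hat x)=(1-c)D(x',\hat x)+cD(x,\hat x)\ge cD(x,\hat x)$, and $R$ is convex. Next, apply (6) with $u=Z(\hat s)$ to $s'$ and to $s$, with weights $1-c$ and $c$. The left sides add up to $G(\hat s)$, and the claim follows. $\square$

Put

$$\theta_0=(1-c)\theta,\qquad\theta_{k+1}=(1-c)\theta_k(2-\theta_k),\qquad\lambda^{(k)}=\min\{L,\mu4^{K-k}\}.$$

For $0\le k\le K$ we have $\theta_k\le2^k\theta$, and hence

$$\theta_k\le\tfrac1{16},\qquad\lambda^{(k)}\theta_k^2\le\tfrac\mu{256},\qquad L\theta^2\le\tfrac\mu{256}.\tag{7}$$

Moreover, $\lambda^{(k)}\in[\mu,L]$ and $\sqrt{\lambda^{(k)}/\mu}\ge2^{K-k-1}$. So $N\ge N_*$ implies $\min\{n,\ell(\lambda^{(k)})\}\le2N2^{k-K}$. If $m_k<n$, the right side is less than $n$, and therefore $m_k\ge5\ell(\lambda^{(k)})/c^2$. If $m_k\ge n$, the difference is exact. In both cases, the error $\xi$ of the estimate $\Delta_{m_k}(x,y)$ used by the algorithm satisfies

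$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|_{\lambda^{(k)},*}^2\le\tfrac25c^2D(x,y).\tag{8}$$

The next lemma is the main step. It keeps the error of the input gradient as a linear term, so that this error can be bounded at the level where it was created.

**Lemma 3** (Multiscale Descent). *Fix $0\le k\le K$, $x\in\operatorname{dom}R$ and arbitrary $s,g$. Let $(\hat x,\hat s)=\mathrm{Run}(k,x,s,g)$. Put $e=g-\nabla F(x)$, $z=Z(s)$ and $\hat z=Z(\hat s)$. Define $\bar z$ by $\hat x=(1-\theta_k)x+\theta_k\bar z$, and let*

$$\mathcal D=c\Big[D(x,\hat x)+\tfrac\mu2\|\hat z-z\|^2+\tfrac\mu2\|\bar z-z\|^2\Big].$$

*Then*

$$\mathbb E\big[\Phi(\hat x,\hat s)+\theta_k\langle e,\bar z-x_*\rangle+\mathcal D\big]\le(1-\theta_k)\Phi(x,s).\tag{9}$$

*Proof.* All primal points are convex combinations of $x$ and values of $Z$, so they lie in $\operatorname{dom}R$. Let $\tau=\theta_k/(1-c)$. Before Step 9 we have $x'=(1-\tau)x+\tau\bar z$. It suffices to prove

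$$\mathbb E\Big[\Phi(x',s')+\tau\langle e,\bar z-x_*\rangle+\frac{c\mu}{2(1-c)}\|\bar z-z\|^2\Big]\le(1-\tau)\Phi(x,s).\tag{10}$$

Indeed, multiplying (10) by $1-c$ and applying Lemma 2 gives (9). We argue by induction on $k$.

*The case $k=0$.* Here $\tau=\theta$, $\bar z=Z(s')$ and $x'-y=\theta(\bar z-z)$. The gradient estimate in Step 3 is $v=\nabla F(y)+e+\xi$, with $\xi$ as in (8). Smoothness at $y$ and convexity give

$$P(x')\le(1-\theta)[P(x)-D(x,y)]+\theta[F(x_*)+\langle\nabla F(y),\bar z-x_*\rangle+R(\bar z)]+\tfrac{L\theta^2}2\|\bar z-z\|^2.$$

Since $s'=(1-\theta)s+\theta v$, inequality (6) with $u=\bar z$ gives

$$G(s')\le(1-\theta)\big[G(s)-\tfrac\mu2\|\bar z-z\|^2\big]+\theta[\langle v,x_*-\bar z\rangle+R(x_*)-R(\bar z)].$$

We add the two inequalities and use (7):

$$\Phi(x',s')+\theta\langle e,\bar z-x_*\rangle\le(1-\theta)\Phi(x,s)-\tfrac{15}{16}D(x,y)-\tfrac\mu4\|\bar z-z\|^2+\theta\langle\xi,x_*-\bar z\rangle.$$

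By (3) and smoothness, $\|\bar z-z\|_{\lambda^{(0)}}^2\le2L\|\bar z-z\|^2$. Hence (8) and Young's inequality give

$$\mathbb E\,\theta\langle\xi,x_*-\bar z\rangle=\mathbb E\,\theta\langle\xi,z-\bar z\rangle\le\tfrac{c^2}5D(x,y)+\tfrac\mu{256}\mathbb E\|\bar z-z\|^2.$$

Since $\frac14-\frac1{256}\ge\frac1{18}\ge\frac c{2(1-c)}$, this proves (10).

*The case $k\ge1$.* Put $t=\theta_{k-1}$ and $\lambda=\lambda^{(k-1)}$, so that $\tau=t(2-t)$. Let $(\bar z_1,\mathcal D_1)$ and $(\bar z_2,\mathcal D_2)$ belong to the two recursive calls, and let $z_1=Z(s_1)$. Then

$$x_1=(1-t)x+t\bar z_1,\qquad x'=(1-t)x_1+t\bar z_2,\qquad\bar z=\frac{(1-t)\bar z_1+\bar z_2}{2-t}.$$

The input error of the second call is $e+\xi$, where $\xi$ is the error of $\Delta_{m_{k-1}}(x,x_1)$. We apply (9) to the second call, conditionally on its input, and add $1-t$ times (9) for the first call. This yields

$$\mathbb E\big[\Phi(x',s')+\tau\langle e,\bar z-x_*\rangle+t\langle\xi,\bar z_2-x_*\rangle+(1-t)\mathcal D_1+\mathcal D_2\big]\le(1-\tau)\Phi(x,s).\tag{11}$$

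To bound the term with $\xi$, put $y_1=(1-t)x_1+tz_1$ and let $u_1$ minimize

$$Q(u)=|u-x_1|^2+\lambda\|u-y_1\|^2.$$

The points $x_1$ and $u_1$ are determined before $\xi$ is drawn. Since $t\bar z_2=x'-(1-t)x_1$, it follows that

$$\mathbb E\,t\langle\xi,\bar z_2-x_*\rangle=\mathbb E\langle\xi,x'-u_1\rangle.$$

We have $x'-y_1=t(\bar z_2-z_1)$. The triangle inequality, (3) and (7) therefore give

$$\|x'-u_1\|_\lambda^2\le2Q(x')+2Q(u_1)\le4Q(x')\le8D(x_1,x')+\tfrac\mu{64}\|\bar z_2-z_1\|^2.$$

Using $|\langle\xi,u\rangle|\le\frac2c\|\xi\|_{\lambda,*}^2+\frac c8\|u\|_\lambda^2$ and (8), we obtain

$$\mathbb E|\langle\xi,x'-u_1\rangle|\le\mathbb E\Big[\tfrac45cD(x,x_1)+cD(x_1,x')+\tfrac{c\mu}{512}\|\bar z_2-z_1\|^2\Big].$$

Each of these terms is covered by $(1-t)\mathcal D_1+\mathcal D_2$, because $1-t\ge\frac{15}{16}$. Thus the last three terms in (11) have total expectation at least $\frac{15}{16}\cdot\frac{c\mu}2\,\mathbb E Y$, where

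$$Y=\|\bar z_1-z\|^2+\|z_1-z\|^2+\|\bar z_2-z_1\|^2.$$

Finally,

$$(2-t)(\bar z-z)=(1-t)(\bar z_1-z)+(z_1-z)+(\bar z_2-z_1),$$

so $\|\bar z-z\|^2\le3Y/(2-t)^2\le\frac45Y$. Since $\frac{15}{16}\cdot\frac54\ge\frac{10}9\ge\frac1{1-c}$, inequality (10) follows. $\square$

### A.2 Proof of Theorem 1

*Proof.* The recursion for $\theta_k$ gives

$$\theta_K=2^K\theta(1-c)^{K+1}\prod_{k<K}(1-\theta_k/2)\ge\tfrac1{16}\cdot\tfrac9{10}\cdot\tfrac{31}{32}\ge\tfrac1{20}.$$

Every epoch starts with $e=0$. By Lemma 3, it multiplies $\mathbb E\Phi$ by at most $19/20$. Lemma 1 bounds the initial value of $\Phi$, and $\Phi(x,s)\ge P(x)-P_*$. This proves the rate.

An epoch computes one full gradient and $2^K$ estimates of size $m_0$ in Step 3. For each $k<K$, it also computes $2^{K-k-1}$ estimates of size $m_k$ in Step 7. Each estimate costs at most $2m_k$ gradients, whether it is sampled or exact. The total is $O(n+2^K+(K+1)N/c^2)$, as claimed. There are $2^{K+1}$ calls to $Z$, and the recursion has depth $K+1$. $\square$

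## B Proofs for Linear Models

### B.1 Key Lemmas

**Lemma 4** (Variance Bound). *Let the norm be $\alpha$-convex, and let $|u|^2=u^THu$ with $H\succeq0$. Then*

$$\mathbb E\|\Delta_m(x,y)-\mathbb E\Delta_m(x,y)\|_{\lambda,*}^2\le\frac4{\alpha m}\,\mathbb E_i\|\nabla f_i(y)-\nabla f_i(x)\|_{\lambda,*}^2.$$

*Proof.* As $\alpha\le1$, the function $\frac12\|\cdot\|_\lambda^2$ is $\alpha$-strongly convex with respect to $\|\cdot\|_\lambda$. Its conjugate $\frac12\|\cdot\|_{\lambda,*}^2$ is therefore $1/\alpha$-smooth. Adding independent centered vectors $X_t$ one at a time gives $\mathbb E\|\sum_tX_t\|_{\lambda,*}^2\le\alpha^{-1}\sum_t\mathbb E\|X_t\|_{\lambda,*}^2$. Centering a random vector increases its second moment by a factor of at most $4$. $\square$

For least squares, take $H=A^TA/n$, so that $D(x,y)=\frac12|x-y|^2$. The gradient difference is $(a_i^T(y-x))a_i$. Hence Assumption 3 holds with

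$$\ell(\lambda)=\frac4\alpha\max_i\|a_i\|_{\lambda,*}^2.\tag{12}$$

We also need Dudley's inequality in its tail form (Vershynin (2018), Theorem 8.1.6).

**Lemma 5.** *Let $\mathcal T$ be a subset of the Euclidean unit ball that contains $0$, and let $\mathcal H_{\mathcal T}(t)$ be the logarithm of its covering number at radius $t$. For a uniform sign vector $\varsigma$, with probability at least $1-\eta$,*

$$\sup_{v\in\mathcal T}\langle\varsigma,v\rangle\le C\Big(\int_0^1\sqrt{\mathcal H_{\mathcal T}(t)}\,dt+\sqrt{\log(2/\eta)}\Big),$$

*where $C$ is an absolute constant.*

### B.2 Proof of Theorem 2

*Proof.* Put $B=A/\sqrt n$ and $\mathcal K=\{Bu:\|u\|\le1\}$. The smoothness constant of $F$ is $\max_{v\in\mathcal K}\|v\|_2^2$. Since $\mathcal K$ is symmetric, one ball of radius less than $\max_{v\in\mathcal K}\|v\|_2$ cannot cover it. So this constant is at most $(\mathcal J/\log2)^2\le3\mathcal J^2$.

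*Mixing the rows.* We use the randomized Hadamard transform (Ailon & Chazelle (2009)). Pad $B$ and $b/\sqrt n$ with zero rows up to a power of two $n'<2n$. Multiply both by $W\Sigma$, where $W$ is the Hadamard matrix with entries $\pm1$ and $\Sigma$ is a diagonal matrix of independent signs. This takes $O(nd\log(2n))$ operations and gives

$$F(x)=\frac1{2n'}\sum_{i=1}^{n'}(\tilde a_i^Tx-\tilde b_i)^2.$$

The seminorm $|u|=\|Bu\|_2$ is unchanged. Each $\tilde a_i$ has the law of $B^T\varsigma$, so $\|\tilde a_i\|_{\lambda,*}$ has the law of $\sup_{v\in\mathcal T}\langle\varsigma,v\rangle$, where $\mathcal T=\{Bu:\|u\|_\lambda\le1\}$. This set lies in the unit ball and in $\lambda^{-1/2}\mathcal K$. Therefore

$$\mathcal H_{\mathcal T}(t)\le\mathcal H(t\sqrt\lambda)\le\frac{\mathcal J}{t\sqrt\lambda}.$$

By Lemma 5, for each $i$ and $\lambda$, with probability at least $1-\eta$,

$$\|\tilde a_i\|_{\lambda,*}^2\le8C^2\big(\mathcal J/\sqrt\lambda+\log(2/\eta)\big).\tag{13}$$

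*The algorithm.* If $\operatorname{Gap}(x_0)\le\epsilon$, return $x_0$. Otherwise make attempts $j=0,1,2,\dots$. Attempt $j$ mixes the rows afresh and runs Algorithm 1 from $x_0$ with

$$L=3\cdot4^j\mu,\qquad N=\frac{C_0\,2^j}\alpha\log\big(2n(j+2)\big),\qquad S=\Big\lceil20\log\frac{8(1+\kappa)\operatorname{Gap}(x_0)}\epsilon\Big\rceil,$$

where $C_0$ is a large absolute constant. We stop when the output satisfies $\operatorname{Gap}(x)\le\epsilon$. Such an output is always an $\epsilon$-solution.

Suppose that $2^j\sqrt\mu\ge\mathcal J$, so that $L$ is a valid smoothness constant. Apply (13) with $\eta=1/(8n'(j+1))$ to all rows and to $\lambda=\mu,4\mu,\dots,4^j\mu$. Every $\lambda\in[\mu,L]$ lies within a factor $4$ above one of these values, and $\|\cdot\|_{\lambda,*}$ is nonincreasing in $\lambda$. By (12), $N\ge N_*$ with probability at least $7/8$.

On this event, the contraction of $\Phi$ and Lemma 1 give $\mathbb E\operatorname{Gap}(x)\le\epsilon/8$. By Markov's inequality, the attempt therefore succeeds with overall probability at least $3/4$.

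Attempt $j$ costs $\tilde O(n+2^j/\alpha)$ times a fixed polynomial in $j$. Beyond the first $j$ with $2^j\sqrt\mu\ge\mathcal J$, the probability of continuing falls by a factor $4$ per attempt. Summing over $j$ proves the bound. $\square$

### B.3 Proof of Theorem 3

We combine Theorem 2 with a contracting proximal step (Doikov & Nesterov (2020)) and with the stability of the Hessian (Bach (2010); Karimireddy et al. (2018)).

*Proof.* Take $L=\mu+\max_i\|a_i\|_*^2$, which enters only through logarithms, and put $\gamma=1/\rho$.

*Outer iteration.* Start from $(x_0,\nabla F(x_0))$. Given $(x,s)$, define

$$h=f+R,\qquad f(u)=F((1-\gamma)x+\gamma u)+(1-\gamma)\langle s,u\rangle.$$

Let $\operatorname{Gap}_h$ be the certificate for this problem. Find $u$ with $\operatorname{Gap}_h(u)\le\gamma\epsilon/2$, and set

$$x^+=(1-\gamma)x+\gamma u,\qquad s^+=\nabla f(u)=(1-\gamma)s+\gamma\nabla F(x^+).$$

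Convexity at $x^+$ gives

$$P(x^+)\le(1-\gamma)P(x)+\gamma[F(x_*)+\langle\nabla F(x^+),u-x_*\rangle+R(u)].$$

The definitions and (6) give

$$\begin{aligned}G(s^+)&=\langle s^+,x_*-u\rangle+R(x_*)-R(u)+\operatorname{Gap}_h(u)\\&\le(1-\gamma)G(s)+\gamma[\langle\nabla F(x^+),x_*-u\rangle+R(x_*)-R(u)]+\gamma\epsilon/2.\end{aligned}$$

Adding, we get $\Phi(x^+,s^+)\le(1-\gamma)\Phi(x,s)+\gamma\epsilon/2$. By Lemma 1, $\tilde O(\rho)$ outer iterations suffice.

*Inner iteration.* For $u\in\operatorname{dom}R$, the number $a_i^T((1-\gamma)x+\gamma u)$ is within $1$ of $a_i^Tx$. Since $|\phi_i'''|\le\phi_i''$,

$$\mathrm e^{-1}M\preceq\nabla^2f(u)\preceq\mathrm eM,\qquad M=\gamma^2\nabla^2F(x),$$

where $\mathrm e$ is Euler's number. Start at $u=x$, and repeatedly replace $u$ by a $\delta$-solution $u^+$ of

$$\min_v\ h_u(v)=f(u)+\langle\nabla f(u),v-u\rangle+\tfrac{\mathrm e}2(v-u)^TM(v-u)+R(v),$$

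where $\delta=\gamma\epsilon/(30(1+\kappa))$. We have $h_u\ge h$ and $h_u(u)=h(u)$. Let $u^\circ$ minimize $h$. Evaluating $h_u$ at $u+\mathrm e^{-2}(u^\circ-u)$ and using the lower Hessian bound gives

$$h(u^+)-h(u^\circ)\le(1-\mathrm e^{-2})\big(h(u)-h(u^\circ)\big)+\delta.$$

It remains to bound the initial error. The vector $\nabla f(u)$ is a convex combination of gradients of $F$ at points of $\operatorname{dom}R$. For any four points of this set, $|\langle\nabla F(y)-\nabla F(y'),v-v'\rangle|\le\rho^2$. So $h-P=f-F$ varies by at most $\rho^2$ on $\operatorname{dom}R$, and

$$h(x)-h(u^\circ)\le P(x)-P_*+\rho^2\le\operatorname{Gap}(x_0)+\epsilon+\rho^2.$$

After $\tilde O(1)$ inner iterations we thus have $h(u)-h(u^\circ)\le\gamma\epsilon/(2(1+\kappa))$. Lemma 1, applied to $h$, then gives $\operatorname{Gap}_h(u)\le\gamma\epsilon/2$.

*Cost.* After its linear term is moved into $R$, each $h_u$ is a regularized least squares problem with matrix $\sqrt{\mathrm e}\,\gamma\operatorname{diag}\big(\sqrt{\phi_i''(a_i^Tx)}\big)A$. The diagonal factor is a contraction, so the quantity (2) for this matrix is at most $\sqrt{\mathrm e}\,\gamma\mathcal J$. The initial error at $u$ is at most $h(u)-h(u^\circ)$. By Theorem 2, each solve has expected cost $\tilde O(\alpha^{-1}(n+\gamma\mathcal J/\sqrt\mu))$. There are $\tilde O(\rho)$ solves. $\square$

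### B.4 Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* In the $\ell_1$ case, the chosen $p$ satisfies $\|u\|_p\le\|u\|_1\le\mathrm e\|u\|_p$. So the quantity (2) for $\ell_p$ is at most $\mathrm e\mathcal J_1$, and $1/\alpha=O(\log(2d))$. In the $\ell_2$ case, $\alpha=1$. The added term $\frac\epsilon{2r^2}\|x-\bar x\|_p^2$ is nonnegative, is at most $\epsilon/2$ at $x_*$, and is strongly convex with $\mu=\alpha\epsilon/r^2$. Apply Theorem 2 or 3 with accuracy $\epsilon/2$. $\square$

*Proof of Corollary 2.* We restart with hard thresholding, as in Juditsky et al. (2023). Suppose that $\|\bar x-x_*\|_1\le r$. Corollary 1 with accuracy $\epsilon'=\lambda_2r^2/(64\nu)$ costs $\tilde O(n+\mathcal J_1\sqrt{\nu/\lambda_2})$. By strong convexity, its output satisfies $\|x-x_*\|_2^2\le r^2/(32\nu)$.

Let the new center $\bar x$ keep the $\nu$ entries of $x$ that are largest in absolute value. Then $\|\bar x-x_*\|_2\le2\|x-x_*\|_2$, and $\bar x-x_*$ has at most $2\nu$ nonzero entries. Hence $\|\bar x-x_*\|_1\le r/2$. Start with $\bar x=0$ and $r=\sqrt{2\nu P(0)/\lambda_2}$, and return $x$ once $\epsilon'\le\epsilon$. This takes logarithmically many rounds. $\square$

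*Proof of Proposition 1.* For $\ell_2$, the set to be covered is an ellipsoid with semi-axes $\sigma_j$. It suffices to cover, at radius $\delta/2$, its section $E$ along the axes with $\sigma_j>\delta/2$. Take a maximal $\delta/2$-separated subset of $E$. The balls of radius $\delta/4$ around its points, within the span of $E$, are disjoint and lie in $\frac32E$. Comparing volumes,

$$\mathcal H(\delta)\le\sum_{\sigma_j>\delta/2}\log(6\sigma_j/\delta)\le\frac3\delta\sum_j\sigma_j.$$

For $\ell_1$, the set is the symmetric convex hull of the columns. Let $\Gamma=\max_k\sqrt{k+1}\,w_k\ge w_0$. If $\delta\ge w_0$, then $\mathcal H(\delta)=0$. If $\delta<w_0/n$, then $\delta\mathcal H(\delta)\le\delta n\log(3w_0/\delta)\le w_0\log(3n)$.

Otherwise put $k=\lfloor\Gamma/\delta\rfloor$, so that $w_k^2\le\Gamma\delta$. The projection of the hull on the subspace that defines $w_k$ is covered by $(5w_0/\delta)^k\le(5n)^k$ balls of radius $\delta/2$. The projection on the orthogonal complement is the convex hull of $2d$ vectors of norm at most $w_k$. By Maurey's sampling argument, each of its points is within $w_k/\sqrt m\le\delta/2$ of an average of $m=\lceil4\Gamma/\delta\rceil\le5\Gamma/\delta$ of these vectors. Therefore $\mathcal H(\delta)\le k\log(5n)+m\log(2d)$, which proves the claim. $\square$

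## C Proof of the Lower Bound

### C.1 Key Lemma

Random matrices were used to prove lower bounds for a single quadratic by Simchowitz (2018) and Braverman et al. (2020). We use a random orthogonal matrix, for which the argument extends directly to many blocks.

**Lemma 6.** *Fix integers $\bar t$ and $k\ge1$. Let $u_0\in\mathbb R^{d'}$ be a unit vector, and let $U$ be a Haar-distributed orthogonal matrix. Suppose that an algorithm adaptively requests $t\le\bar t$ products with $U$ or $U^T$, where $t$ may be random, and outputs $x$ with $\|x\|_2\le1$. Then, uniformly over such algorithms,*

$$\mathbb E\big[\mathbf 1\{t<k\}\,|\langle x,U^ku_0\rangle|\big]\to0\qquad\text{as }d'\to\infty.$$

*Proof.* Orthogonalize the requests and discard redundant ones, which can only decrease $t$. The history then consists of two orthonormal families $v_1,\dots,v_t$ and $y_1,\dots,y_t$ with $Uv_j=y_j$. At step $j$, the algorithm chooses one of $v_j,y_j$ and receives the other.

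By invariance of the Haar measure, the received vector is conditionally uniform on the unit sphere of a subspace of dimension $d'-j+1$. Its inner product with any previously determined unit vector therefore has second moment at most $1/(d'-j+1)$. Below, $o(1)$ denotes a term bounded by a constant times a sum of boundedly many such inner products, in absolute value. Both bounds depend only on $\bar t$ and $k$.

Consider the $t\times t$ matrix $X=(\langle v_i,y_j\rangle)_{ij}$. In each leading $j\times j$ block, either the last column or the last row is $o(1)$, according to which vector was received at step $j$. Setting these entries to zero gives a matrix $X_0$. Successive expansion along the zero rows and columns shows that $\det(\zeta I-X_0)=\zeta^t$. Hence $X_0^t=0$, and $X^t=o(1)$.

Let $V=\sum_{j\le t}y_jv_j^T$. Then $V^k=\sum_{i,j}(X^{k-1})_{ij}\,y_iv_j^T$, so $V^k=o(1)$ when $k>t$. If $t=0$, then $V=0$.

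Let $\Pi$ be the projection on the span of $x$ and all $v_j,y_j$ with $j\le t$, so that $V=\Pi V\Pi$. Put $u_l=U^lu_0$, and continue the history by requesting $Uu_0,\dots,Uu_{k-1}$. Each new vector $y_j$ satisfies $\Pi y_j=o(1)$. Since $u_{l+1}=Vu_l+\sum_{j>t}\langle v_j,u_l\rangle y_j$, we obtain $\Pi u_{l+1}=V\Pi u_l+o(1)$. It follows that $\langle x,u_k\rangle=\langle x,V^ku_0\rangle+o(1)$, which is $o(1)$ when $k>t$. $\square$

### C.2 Proof of Theorem 4

*Proof.* Fix $\lambda\in[\mu,L]$, and let

$$m=\max\big\{1,\lfloor\min\{n,\ell(\lambda)\}/2\rfloor\big\}\ge\min\{n,\ell(\lambda)\}/4.$$

*The instance.* Write $x=(x_1,\dots,x_m)$ with blocks in $\mathbb R^{d'}$. For independent Haar matrices $U_j$, put

$$F_j(x)=\frac\lambda8\|x_j-U_jx_j\|_2^2,\qquad R(x)=\frac\mu2\|x\|_2^2-\sum_j\langle u_0,x_j\rangle.$$

Let $n_0=\lfloor n/m\rfloor$. For each $j$, let $n_0$ of the components equal $(n/n_0)F_j$, and let the remaining components be zero. Then $F=\sum_jF_j$. Its Hessian $H$ has blocks $H_j=\frac\lambda4(2I-U_j-U_j^T)\preceq\lambda I$, so Assumptions 1 and 2 hold.

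Take $|u|^2=u^THu$. If $m=1$, all components are equal and the variance is zero. If $m\ge2$, then $n/n_0\le2m\le\ell(\lambda)$. For every $\lambda'>0$ and $u=y-x$,

$$\mathbb E_i\|\nabla f_i(y)-\nabla f_i(x)\|_{\lambda',*}^2=\frac n{n_0}\,u^TH(H+\lambda'I)^{-1}Hu\le\ell(\lambda)\min\{1,\lambda/\lambda'\}\,|u|^2\le2\ell(\lambda')D(x,y).$$

The last step uses the two monotonicity properties of $\ell$. So Assumption 3 holds as well.

*The solution.* Define $q\in(0,1)$ by $(1-q)^2/q=4\mu/\lambda$. Then $\log(1/q)\le q^{-1/2}-q^{1/2}=2\sqrt{\mu/\lambda}$, and

$$H_j+\mu I=\frac\lambda{4q}(I-qU_j)^T(I-qU_j).$$

Expanding the inverse gives

$$x_{*,j}=\beta\sum_{k\in\mathbb Z}q^{|k|}U_j^ku_0,\qquad\beta=\frac{1-q}{\mu(1+q)}.$$

By Lemma 6 with $t=0$ and $x=u_0$, any finitely many of the vectors $U_j^ku_0$ are asymptotically orthonormal as $d'\to\infty$. Hence $\mathbb E[P(0)-P_*]\to m\beta/2$, and $\langle x_{*,j},U_j^ku_0\rangle\to\beta q^k$ in probability for each $k\ge0$.

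*The error.* Let $T_j$ be the number of queries to block $j$, so that $\sum_jT_j\le T$. Each query can be answered with one product by $U_j$ and one by $U_j^T$. Since $\|x_{*,j}\|_2\le1/\mu$, projecting each output block on the ball of radius $1/\mu$ does not increase its distance to $x_{*,j}$.

Apply Lemma 6 conditionally on the other blocks. The projected block is asymptotically orthogonal to $U_j^ku_0$ for each fixed $k>2T_j$. Bessel's inequality then gives, for each fixed $\bar k$,

$$\mathbb E\|x_j-x_{*,j}\|_2^2\ge\beta^2\,\mathbb E\sum_{2T_j<k\le\bar k}q^{2k}-o(1).$$

We now use $P(x)-P_*\ge\frac\mu2\|x-x_*\|_2^2$, the identity $\mu\beta/(1-q^2)=(1+q)^{-2}\ge\frac14$, and Jensen's inequality $\sum_jq^{4T_j}\ge mq^{4T/m}$. Letting $d'\to\infty$ and then $\bar k\to\infty$,

$$\liminf_{d'\to\infty}\mathbb E[P(x)-P_*]\ge\frac{m\beta}8\,q^{4T/m+2}.$$

The guarantee of the algorithm, averaged over the $U_j$, forces

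$$\epsilon\ge\tfrac14q^{4T/m+2}\ge\tfrac1{220}\exp\big(-8(T/m)\sqrt{\mu/\lambda}\big).$$

For $\epsilon\le10^{-5}$, this gives $T\ge\frac m{16}\sqrt{\lambda/\mu}\,\log(1/\epsilon)$. The supremum over $\lambda$ yields the term $N_*\log(1/\epsilon)$. The choice $\lambda=L$ yields the term $\sqrt\kappa\log(1/\epsilon)$, since $m\ge1$.

*The term $n$.* Let $d=1$ and $R(x)=\mu x^2/2$. Let one uniformly chosen component be $\pm nx$ with a random sign, and let the others be zero. The assumptions hold with $|\cdot|=0$. If $T\le n/2$, this component is never queried with probability at least $1/2$. In that case the output is independent of the sign, and its expected error is at least $P(0)-P_*$. This contradicts the guarantee, so $T>n/2$. $\square$
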